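\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amssymb,mathtools,lmodern}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Thm]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\pqu}{\overline{p}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Average success probabilities under negative dependence]
{Confidence intervals for average success probabilities
under negative dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the largest probability with which negatively related trials with given
success probabilities can yield at least $k$ successes, for every $k$ above the
mean, and from it the smallest one-sided confidence intervals for the average
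success probability. Negative dependence does not make the Clopper-Pearson
intervals conservative, but it costs little: In the worst case over all sample
sizes, a one-sided level $\Phi(z)>\frac12$ drops to exactly
$z\Phi(z)/(z\Phi(z)+\varphi(z))$, for example from $95\%$ to $93.8\%$. The
bounds apply in particular to all negatively associated $[0,1]$-valued
observations.
\end{abstract}

\maketitle

\section{Introduction and results}\label{Sec:1}

We ask what the number of successes says about the average success probability
if the trials may be not only inhomogeneous but also negatively dependent. The
answer consists of a sharp tail bound (Theorem~\ref{Thm:tail}), the smallest
one-sided confidence intervals (Theorem~\ref{Thm:upray}), and the level retained
by the Clopper-Pearson intervals (Theorem~\ref{Thm:CP}). For independent trials
and the usual levels, Mattner and Tasto~\cite{MT} showed that the lower
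Clopper-Pearson bound needs a correction only if exactly one success is
observed, and that it can fail there even for sampling without replacement.
Under negative dependence their correction turns out to be the first of a
series, one for each count between the two extremes, all given by the same
equation. The earlier bounds for dependent trials known to us either need a much
stronger assumption or are not sharp, see Remark~\ref{Rem:earlier}.

Let $f_{n,t}$ and $F_{n,t}$ be the density and the distribution function of the
binomial law $\B_{n,t}$, and let $\varphi$ and $\Phi$ be those of the standard
normal law. For $p\in[0,1]^n$ we put $\pqu\coloneqq\frac1n\sum_{j=1}^np_j$ and
denote by $S^\ast_p$ a sum of independent Bernoulli variables with the means
$p_1,\ldots,p_n$. A function of several variables is \emph{isotone} if it is
nondecreasing in each, and $x_{-i}$ is the vector $x$ without its $i$th
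coordinate.

We call a $[0,1]^n$-valued random vector $X$ \emph{negatively related} if
\begin{equation}\label{Eq:NR}
 \Cov\bigl(X_i,u(X_{-i})\bigr)\le0
 \quad\text{for every $i$ and every bounded measurable isotone $u$},
\end{equation}
and we always write $S\coloneqq\sum_{j=1}^nX_j$ and $p\coloneqq\E X$. If $X$ is
$\{0,1\}^n$-valued, we speak of \emph{trials}. For these, \eqref{Eq:NR} is the
standard notion of Barbour, Holst, and Janson~\cite{BHJ}, in the form
\cite[(2.3)]{Daly}. Condition~\eqref{Eq:NR} holds in particular if $X$ is
\emph{negatively associated}~\cite{JP}, that is, if isotone functions of
disjoint sets of coordinates are never positively correlated. Examples are
samples drawn without replacement from a population of numbers in $[0,1]$, and
the indicators of the cells of an arbitrary multinomial experiment whose counts
exceed given thresholds. Many more are listed in~\cite{BHJ,Daly,DR}.

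For $k\in\{1,\ldots,n\}$ and $p\in[0,1]^n$ with $n\pqu<k$, let
\[
 V_k(p)\coloneqq\frac{k-n\pqu}{\E\bigl(k-S^\ast_p\bigm|S^\ast_p<k\bigr)}.
\]

\begin{Thm}\label{Thm:tail}
Let $n\in\N$, $k\in\{1,\ldots,n\}$, and $p\in[0,1]^n$ with $n\pqu<k$. Then every
negatively related $X$ with $\E X=p$ satisfies
\begin{equation}\label{Eq:tail}
 \P(S<k)\ \ge\ V_k(p)\ \ge\ V_k(\pqu,\ldots,\pqu).
\end{equation}
Equality holds in the first step for certain negatively related trials with
$\E X=p$ and $S\le k$. The function $V_k$ is Schur-convex.
\end{Thm}

All three theorems are proved in section~\ref{Sec:2}.

\begin{Remark}\label{Rem:extremal}
The extremal trials are explicit. With $|x|\coloneqq\sum_jx_j$, put
\begin{equation}\label{Eq:w}
 w_k(x)\coloneqq
 \begin{cases}
  1&\text{if }|x|<k,\\
  \sum_{j=1}^n(1-p_j)x_j\big/(k-n\pqu)&\text{if }|x|=k,\\
  0&\text{if }|x|>k
 \end{cases}
\end{equation}
for $x\in\{0,1\}^n$. Their law, denoted by $Q_{k,p}$, has a density proportional
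to $w_k$ with respect to the law of independent trials with the means $p_j$. The
weights on the layer $|x|=k$ have the form used by Sampford~\cite{Sampford}, in
the boundary case $n\pqu=k$, for drawing samples of fixed size with prescribed
inclusion probabilities.
\end{Remark}

For $t\in[0,\frac kn[$, de Moivre's identity
$\sum_{j<k}(nt-j)f_{n,t}(j)=k(1-t)f_{n,t}(k)$ shows that
$v_{n,k}(t)\coloneqq V_k(t,\ldots,t)$ is given by
\begin{equation}\label{Eq:v}
 v_{n,k}(t)=\frac{F_{n,t}(k-1)}{F_{n,t}(k-1)+G_{n,k}(t)}
 \quad\text{with}\quad
 G_{n,k}(t)\coloneqq\frac{k(1-t)f_{n,t}(k)}{k-nt}.
\end{equation}
By Lemma~\ref{Lem:derivative} below, $v_{n,k}$ decreases strictly and
continuously from $1$ to $0$. So for $\beta\in\mathopen]0,1\mathclose[$ and
$x\in\{1,\ldots,n\}$ we may define
\begin{align*}
 h_n(x)&\coloneqq\text{the }t\in\mathopen]0,\tfrac xn\mathclose[
   \text{ with }v_{n,x}(t)=\beta,\\
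 g_n(x)&\coloneqq\text{the }t\in\mathopen]0,1\mathclose[
   \text{ with }F_{n,t}(x-1)=\beta,
\end{align*}
the latter being the lower bound of Clopper and Pearson~\cite{CP}.

As in~\cite{MT}, an \emph{upray} is a function $\K$ on $\{0,\ldots,n\}$ whose
values have the form $[a,1]$ or $\mathopen]a,1]$ with $a\in[0,1]$. Its
\emph{effective level} is here the infimum of $\P(\K(S)\ni\pqu)$ over all
negatively related trials $X_1,\ldots,X_n$, and $\K$ is a
\emph{$\beta$-confidence upray} if this infimum is at least $\beta$.

\begin{Thm}\label{Thm:upray}
Let $n\in\N$ and $\beta\in\mathopen]0,1\mathclose[$. Then
\[
 \K(0)\coloneqq[0,1],\qquad
 \K(x)\coloneqq\mathopen]h_n(x),1]\quad\text{for }x\in\{1,\ldots,n\}
\]
defines an upray of effective level $\beta$, and every $\beta$-confidence upray
$\tilde\K$ satisfies $\tilde\K(x)\supseteq\K(x)$ for all $x$. The inequality
$\P(\K(\lfloor S\rfloor)\ni\pqu)\ge\beta$ holds for every negatively related
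$[0,1]^n$-valued $X$. The function $h_n$ is strictly increasing, with
\begin{equation}\label{Eq:h}
 h_n(1)=\frac{1-\beta}n,\qquad
 h_n(x)<g_n(x)\ \text{ for }1\le x<n,\qquad
 h_n(n)=g_n(n).
\end{equation}
\end{Thm}

\begin{Remark}\label{Rem:MT}
For independent trials and $\beta\ge\frac34$, the optimal bound of
\cite[Theorem~1.2]{MT}, obtained from results of Hoeffding~\cite{Hoeffding}, is
$\frac{1-\beta}n$ for $x=1$ and $g_n(x)$ for $x\ge2$. For small $\beta$ it
involves a minimization over inhomogeneous cases, see also Bancal and
Sekatski~\cite{BS}. In Theorem~\ref{Thm:upray}, equal success probabilities are
least favourable for every $\beta$ and every $x$. Further, optimality in the
sense of Buehler~\cite{Buehler}, as proved in \cite{BS,MT}, allows only
competitors which are monotone in $x$. No such restriction is needed here,
because $Q_{k,p}$ puts its whole upper tail on the single count $k$.
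\end{Remark}

Let $\K_{\mathrm{CP},n,\beta}$ be the Clopper-Pearson upray, defined like $\K$
with $g_n$ in place of $h_n$, and let
$\Lambda_{\mathrm{CP},n,\beta}(x)\coloneqq1-\K_{\mathrm{CP},n,\beta}(n-x)$. The
next result says how much is lost by ignoring the corrections in~\eqref{Eq:h}.
We put
\[
 \psi(\beta)\coloneqq\frac{\varphi(z)}z\quad\text{with }z=\Phi^{-1}(\beta)
 \qquad\text{for }\beta\in\mathopen]\tfrac12,1\mathclose[.
\]

\begin{Thm}\label{Thm:CP}
Let the infima below extend over all $n\in\N$ and all negatively related
$[0,1]^n$-valued $X$. For $\beta\in\mathopen]\frac12,1\mathclose[$, we have
\begin{equation}\label{Eq:one}
 \inf\,\P\bigl(\K_{\mathrm{CP},n,\beta}(\lfloor S\rfloor)\ni\pqu\bigr)
 =\frac{\beta}{\beta+\psi(\beta)}.
\end{equation}
For $\beta\in\mathopen]0,1\mathclose[$ and $\gamma\coloneqq\frac{1+\beta}2$, we
have
\begin{equation}\label{Eq:two}
 \frac{\gamma-\psi(\gamma)}{\gamma+\psi(\gamma)}
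 \le\inf\,\P\bigl(\K_{\mathrm{CP},n,\gamma}(\lfloor S\rfloor)\cap
      \Lambda_{\mathrm{CP},n,\gamma}(\lceil S\rceil)\ni\pqu\bigr)
 \le\frac{\beta}{\beta+2\psi(\gamma)}.
\end{equation}
Both statements remain true if only exchangeable trials with $\pqu=\frac12$ are
admitted.
\end{Thm}

\begin{Remark}\label{Rem:numbers}
For $\beta=0.9$, $0.95$, $0.99$, the level~\eqref{Eq:one} is $0.8679\ldots$,
$0.9380\ldots$, $0.9885\ldots$. We do not know the infimum in~\eqref{Eq:two}
exactly, but for $\beta=0.95$ it lies between $0.9406$ and $0.9410$. So the
validity of the two-sided intervals, proved for independent trials and
$\beta\ge\frac12$ in~\cite{MT}, is lost. On the other hand, Clopper-Pearson
intervals of nominal level $0.96$, one-sided or two-sided, have level at least
$0.95$ for every $n$ and every negatively related $X$.
\end{Remark}

\begin{Remark}\label{Rem:earlier}
For strongly Rayleigh trials in the sense of Borcea, Br\"and\'en, and
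Liggett~\cite{BBL}, the law of $S$ is a Bernoulli convolution, so that the
results of~\cite{MT} apply unchanged. Beyond that class, bounds of
Chernoff-Hoeffding type were given by Janson~\cite{Janson} and by Dubhashi and
Ranjan~\cite{DR}, and bounds and convex orderings based on size biasing by
Arratia and Baxendale~\cite{AB} and by Daly~\cite{Daly}. The closest previous
comparison with binomial tails known to us combines the convex ordering of
Shao~\cite{Shao} for negatively associated variables with the method of
Bentkus~\cite{Bentkus}. With $\alpha\coloneqq\B_{n,\pqu}(\{k,\ldots,n\})$, it
gives $\P(S\ge k)\le\mathrm e\,\alpha$, and hence the level $0.864$ in place of
$0.938$ above. For $0<\alpha<\frac12$ and $z\coloneqq\Phi^{-1}(1-\alpha)$,
Theorem~\ref{Thm:tail} and Lemma~\ref{Lem:normal} below give instead
\begin{equation}\label{Eq:factor}
 \P(S\ge k)\ \le\ \frac{\varphi(z)}{z\Phi(z)+\varphi(z)}
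 \ \le\ \Bigl(1+\frac1{z^2}\Bigr)\alpha,
\end{equation}
where the last step uses the Mills ratio bounds
$\alpha\le\varphi(z)/z\le(1+z^{-2})\alpha$. The factor $1+z^{-2}$ has a
continuous precedent in a bound of Viens~\cite[Theorem~4.1]{Viens} for
functionals of a Gaussian process.
\end{Remark}

\begin{Remark}\label{Rem:order}
The main step of the proofs is Lemma~\ref{Lem:order}. For negatively related
trials, applied to $X$ and to $(1-X_j)_j$, it says that
\[
 \E(S\mid S<k)\ge\E(S^\ast_p\mid S^\ast_p<k)
 \quad\text{and}\quad
 \E(S\mid S>k)\le\E(S^\ast_p\mid S^\ast_p>k)
\]
for integers $k$, whenever the conditions have positive probability. Thus $S$ is
smaller than $S^\ast_p$ in the discrete mean residual life order, which is
stronger than the convex order. Only functions $u$ of partial sums of the $X_j$
are used in~\eqref{Eq:NR}.
\end{Remark}

\begin{Remark}\label{Rem:NA}
Already under negative association, each bound $g_n(k)$ with $1\le k<n$ is too
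large. To see this, note first that exchangeable trials are negatively
associated if, for every partition of $\{1,\ldots,n\}$ into two nonempty sets
$I$ and $J$, the corresponding partial sums satisfy
\begin{equation}\label{Eq:NQD}
 \P(S_I\le a,\,S_J\le b)\le\P(S_I\le a)\,\P(S_J\le b)\quad\text{for }a,b\in\N_0,
\end{equation}
or equivalently the same inequality for the events $\{S_I>a\}$ and $\{S_J>b\}$.
Indeed, given $(S_I,S_J)$, the two subvectors are independent and uniformly
distributed on their layers, the average of an isotone function over a layer is
isotone in the height of the layer, and by Lehmann~\cite{Lehmann} isotone
functions of $S_I$ and of $S_J$ have nonpositive covariance
under~\eqref{Eq:NQD}.

Now perform $n$ independent trials with success probability $t$ and, if their
number $N$ of successes exceeds $k$, keep only $k$ of the successes, chosen
uniformly at random. The resulting trials satisfy~\eqref{Eq:NQD}: If $a+b<k$,
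the left hand side is $\P(N_I\le a)\P(N_J\le b)$, and $S_I\le N_I$ and
$S_J\le N_J$. If $a+b\ge k$, then $\P(S_I>a,\,S_J>b)=0$. Here
$\pqu=t-\frac1n\E(N-k)_+$. So for $t$ slightly larger than $g_n(k)$ we have
$\pqu<g_n(k)$, although $\P(S=k)>1-\beta$.

The defect persists in large samples. Take $t=\frac12$,
$\sigma\coloneqq\frac12\sqrt n$, and $k=\frac n2+(z+o(1))\sigma$ with $z>0$.
Then $n\pqu=\frac n2-(\delta+o(1))\sigma$ with
$\delta\coloneqq\varphi(z)-z(1-\Phi(z))>0$. By the central limit theorem, the
Clopper-Pearson intervals of the one-sided level $\Phi(z)$ and of the two-sided
level $\Phi(z)-\Phi(-z)$ cover $\pqu$ with probabilities tending to the strictly
smaller values $\Phi(z-\delta)$ and $\Phi(z-\delta)-\Phi(-z-\delta)$.
\end{Remark}

\begin{Remark}\label{Rem:NA2}
For $p=(t,\ldots,t)$ and $k\in\{1,2,n\}$, the law $Q_{k,p}$ is even negatively
associated. For $k=n$ it is a product law, and for $k=1$
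condition~\eqref{Eq:NQD} is obvious. For $k=2$ only $a=b=0$ has to be checked.
With $\vartheta\coloneqq\E X_1X_2$ and $i\coloneqq\#I$, the condition then reads
\[
 \vartheta\le\bigl(t-\tfrac{i-1}2\vartheta\bigr)
             \bigl(t-\tfrac{n-i-1}2\vartheta\bigr).
\]
It holds for $i\in\{1,n-1\}$ by~\eqref{Eq:NR}, and in between by concavity
in~$i$. So, by the proof of Theorem~\ref{Thm:upray}, the bounds $h_n(1)$,
$h_n(2)$, and $h_n(n)$ are optimal for negatively associated trials too. We do
not know the optimal bounds in this smaller model for $3\le x<n$. For
$\beta=0.95$, the formula
\[
 1-v_{n,2}(t)=\frac{n(n-1)t^2}{2+(n-2)t}
\]
and $ng_n(2)\to0.35536\ldots$ show that the infimum in~\eqref{Eq:one},
restricted to negatively associated $X$, lies between $0.938$ and $0.947$.
\end{Remark}

\section{Proofs of the theorems}\label{Sec:2}

Theorem~\ref{Thm:tail} rests on two lemmas, one for the inequalities and one for
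the extremal law. For a nonnegative random variable $W$ and $m\in\N_0$, let
\[
 r_W(m)\coloneqq\E(m-W)_+,
\]
and let us write $r_p$ for $r_W$ if $W=S^\ast_p$. The first lemma is proved by
removing one summand at a time, as in the size bias arguments
of~\cite{AB,BHJ,Daly}. What makes it sharp is that we estimate a ratio, and do
so only by inequalities which are equalities for independent trials.

\begin{Lem}\label{Lem:order}
Let $n\in\N_0$, and let $X$ be negatively related with values in $[0,1]^n$ and
$\E X=p$. Then
\begin{equation}\label{Eq:order}
 r_S(m-1)\,r_p(m)\le r_S(m)\,r_p(m-1)\quad\text{for }m\in\N.
\end{equation}
\end{Lem}

\begin{proof}
The vector $(1-\varepsilon)X$ is negatively related for
$\varepsilon\in\mathopen]0,1\mathclose[$, and both sides of~\eqref{Eq:order}
depend continuously on $\varepsilon$. So it suffices to consider vectors with
all $p_j<1$. Then $r_p(m)>0$ and $r_{p_{-i}}(m)>0$ for $m\in\N$. We use
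induction on $m$, for all such vectors at once. For $m=1$ both sides vanish.

Let~\eqref{Eq:order} be true for some $m\in\N$. For $i\in\{1,\ldots,n\}$, put
$T_i\coloneqq S-X_i$ and
\[
 D_i\coloneqq(m-T_i)_+-(m-1-T_i)_+=\min\{1,(m-T_i)_+\},
 \qquad a_i\coloneqq\E X_iD_i.
\]
We first show that, pointwise,
\begin{equation}\label{Eq:pointwise}
 m(m+1-S)_+-(m+1)(m-S)_+\ \ge\ \sum_{i=1}^nX_iD_i,
\end{equation}
with equality if $X\in\{0,1\}^n$. If $S\le m$, then the left hand side is $S$,
and we have $D_i\le1$, with $D_i=1$ if $X_i=1$. If $S\ge m+1$, then both sides
are zero. In the remaining case $S=m+s$ with $s\in\mathopen]0,1\mathclose[$, the
left hand side is $m(1-s)$ and $D_i=(X_i-s)_+$. So the right hand side is at
most $\sum_{i\in J}(X_i-s)$ with $J\coloneqq\{i\colon X_i>s\}$. This sum is at
most $m(1-s)$ if $\#J\le m$, and at most $S-(m+1)s=m(1-s)$ otherwise. Hence
\eqref{Eq:pointwise} holds, and taking expectations gives
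\begin{equation}\label{Eq:A}
 m\,r_S(m+1)\ \ge\ (m+1)\,r_S(m)+\sum_{i=1}^na_i.
\end{equation}

Next, the convexity of $[0,1]\ni x\mapsto(m-T_i-x)_+$ yields
$(m-S)_+\le(m-T_i)_+-X_iD_i$, with equality if $X_i\in\{0,1\}$. Thus
\begin{equation}\label{Eq:B}
 r_{T_i}(m)\ \ge\ r_S(m)+a_i.
\end{equation}

Finally, $-D_i$ is an isotone function of $X_{-i}$, and $X_{-i}$ is again
negatively related. Using~\eqref{Eq:NR} in the first step and the induction
hypothesis for $X_{-i}$ in the second, we get
\begin{equation}\label{Eq:C}
 a_i\ \ge\ p_i\bigl(r_{T_i}(m)-r_{T_i}(m-1)\bigr)\ \ge\ c_i\,r_{T_i}(m),
\end{equation}
where
\[
 c_i\coloneqq p_i\Bigl(1-\frac{r_{p_{-i}}(m-1)}{r_{p_{-i}}(m)}\Bigr)\in[0,1[.
\]

Inserting~\eqref{Eq:B} into~\eqref{Eq:C} gives
$a_i\ge\frac{c_i}{1-c_i}r_S(m)$, and so~\eqref{Eq:A} yields
\[
 r_S(m+1)\ge C\,r_S(m)\quad\text{with}\quad
 C\coloneqq\frac1m\Bigl(m+1+\sum_{i=1}^n\frac{c_i}{1-c_i}\Bigr).
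\]
The number $C$ depends only on $m$ and $p$. For independent trials with the
means $p_j$, equality holds throughout \eqref{Eq:A}, \eqref{Eq:B},
and~\eqref{Eq:C}. Hence $C=r_p(m+1)/r_p(m)$, which proves~\eqref{Eq:order} for
$m+1$.
\end{proof}

\begin{Lem}\label{Lem:extremal}
Let $n$, $k$, and $p$ be as in Theorem~\ref{Thm:tail}, and let $Y$ consist of
independent trials with $\E Y=p$. Then $w\coloneqq w_k$ from~\eqref{Eq:w}
satisfies
\begin{equation}\label{Eq:weight}
 \E\bigl(w(Y)(Y_i-p_i)u(Y_{-i})\bigr)\le0
 \quad\text{for every $i$ and every isotone $u$}.
\end{equation}
If $w\ge0$ is any function with~\eqref{Eq:weight} and $\E w(Y)>0$, then the law
with the density $w/\E w(Y)$ with respect to the law of $Y$ is negatively
related and has the mean $p$.
\end{Lem}

\begin{proof}
Fix $i$, put $q_j\coloneqq1-p_j$ and $\pi(y)\coloneqq\P(Y_{-i}=y)$, and write
$w_k(y,\xi)$ for $w_k(x)$ if $x_{-i}=y$ and $x_i=\xi$. The expectation
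in~\eqref{Eq:weight} is
\begin{equation}\label{Eq:sum}
 p_iq_i\sum_y\pi(y)\bigl(w_k(y,1)-w_k(y,0)\bigr)u(y).
\end{equation}
For $|x|=k$ we have $\sum_jq_jx_j=k-n\pqu+\sum_jp_j(1-x_j)$, and therefore
\[
 (k-n\pqu)\bigl(w_k(y,1)-w_k(y,0)\bigr)=
 \begin{cases}
  \sum_{j\ne i}p_j(1-y_j)&\text{if }|y|=k-1,\\
  -\sum_{j\ne i}q_jy_j&\text{if }|y|=k,\\
  0&\text{otherwise}.
 \end{cases}
\]
If $y_j=0$ and $e_j$ denotes the $j$th unit vector, then
$\pi(y)p_j=\pi(y+e_j)q_j$. Hence~\eqref{Eq:sum} equals
\[
 \frac{p_iq_i}{k-n\pqu}\sum_{|y|=k-1}\ \sum_{j\ne i,\ y_j=0}
   \pi(y)\,p_j\bigl(u(y)-u(y+e_j)\bigr)\ \le\ 0.
\]
For the last claim, the choices $u=1$ and $u=-1$ in~\eqref{Eq:weight} show that
the new law has the mean $p$, and then~\eqref{Eq:weight} is just~\eqref{Eq:NR}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:tail}]
We have $r_p(k)\ge k-n\pqu>0$ and $r_p(k)-r_p(k-1)=\P(S^\ast_p<k)$, so that
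\begin{equation}\label{Eq:V}
 V_k(p)=(k-n\pqu)\frac{\P(S^\ast_p<k)}{r_p(k)}
       =(k-n\pqu)\Bigl(1-\frac{r_p(k-1)}{r_p(k)}\Bigr).
\end{equation}
Using Lemma~\ref{Lem:order} in the second step and $r_S(k)\ge k-n\pqu$ in the
third, we get
\[
 \P(S<k)\ \ge\ r_S(k)-r_S(k-1)
 \ \ge\ r_S(k)\Bigl(1-\frac{r_p(k-1)}{r_p(k)}\Bigr)\ \ge\ V_k(p).
\]

Now let $Y$ be as in Lemma~\ref{Lem:extremal}, and put
$Z\coloneqq\E w_k(Y)\ge\P(S^\ast_p<k)>0$. By that lemma, trials $X$ with the law
$Q_{k,p}$ are negatively related with $\E X=p$. Since $S\le k$, and since
$w_k=1$ below the layer $|x|=k$, we have
\[
 k-n\pqu=\E(k-S)_+=\frac{r_p(k)}Z
 \quad\text{and}\quad
 \P(S<k)=\frac{\P(S^\ast_p<k)}Z.
\]
So $\P(S<k)=V_k(p)$ by~\eqref{Eq:V}.

To prove the Schur-convexity, fix $i\ne j$ and $\vartheta\in[0,1]$, and let $X'$
arise from $Y$ by interchanging the coordinates $i$ and $j$ with probability
$\vartheta$, independently of $Y$. Its mean $p'$ arises from $p$ by replacing
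$(p_i,p_j)$ with $(1-\vartheta)(p_i,p_j)+\vartheta(p_j,p_i)$, and
\[
 \Cov(X'_i,X'_j)=p_ip_j-p'_ip'_j=-\vartheta(1-\vartheta)(p_i-p_j)^2\le0.
\]
The remaining coordinates are independent of each other and of this pair. So
each covariance in~\eqref{Eq:NR} is for $X'$ a nonnegative multiple of
$\Cov(X'_i,X'_j)$, and $X'$ is negatively related. As its sum is distributed
like $S^\ast_p$, Lemma~\ref{Lem:order} yields
\[
 \frac{r_p(k-1)}{r_p(k)}\le\frac{r_{p'}(k-1)}{r_{p'}(k)},
\]
that is, $V_k(p)\ge V_k(p')$ by~\eqref{Eq:V}. Every vector majorized by $p$, and
in particular $(\pqu,\ldots,\pqu)$, is reached from $p$ in finitely many steps
of this kind \cite[Lemma~2.B.1]{MOA}.
\end{proof}

The other two theorems need some facts about~\eqref{Eq:v}. In the next two
lemmas we fix $n\in\N$ and $k\in\{1,\ldots,n\}$ and abbreviate
\[
 F(t)\coloneqq F_{n,t}(k-1),\quad G(t)\coloneqq G_{n,k}(t),\quad
 d(t)\coloneqq-F'(t)=k\binom nk t^{k-1}(1-t)^{n-k}.
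\]

\begin{Lem}\label{Lem:derivative}
For $t\in\mathopen]0,\frac kn\mathclose[$, we have
\begin{equation}\label{Eq:Gprime}
 G'(t)=d(t)\Bigl(1+\frac{t(n-k)}{(k-nt)^2}\Bigr).
\end{equation}
The function $v_{n,k}$ is continuous and strictly decreasing on $[0,\frac kn[$,
with $v_{n,k}(0)=1$ and with the limit $0$ at $\frac kn$.
\end{Lem}

\begin{proof}
We have $G(t)=t(1-t)d(t)/(k-nt)$, and the numerator has the derivative
$(k-(n+1)t)d(t)$. Hence
\[
 \frac{G'(t)}{d(t)}=1-\frac t{k-nt}+\frac{nt(1-t)}{(k-nt)^2}
 =1+\frac{t(n-k)}{(k-nt)^2}.
\]
So $G$ increases strictly from $G(0)=0$, while $F$ decreases. For
$t\uparrow\frac kn$ we have $G(t)\to\infty$ if $k<n$, and for $k=n$ we have
$v_{n,n}(t)=1-t^n$.
\end{proof}

\begin{Lem}\label{Lem:normal}
If $t\in\mathopen]0,1\mathclose[$ and $F(t)>\frac12$, then $t<\frac kn$ and
$G(t)\le\psi(F(t))$.
\end{Lem}

\begin{proof}
Put $a\coloneqq\frac kn$. We use the following inequality of Alfers and Dinges,
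in the form proved by Zubkov and Serov~\cite{ZS}: If $k<n$ and $0<s\le a$, then
\begin{equation}\label{Eq:ZS}
 F(s)\le\Phi\bigl(\sqrt{2nH(s)}\bigr)\quad\text{with}\quad
 H(s)\coloneqq a\log\frac as+(1-a)\log\frac{1-a}{1-s}.
\end{equation}
In particular $F(a)\le\frac12$, which is also true for $k=n$, and so $t<a$.

For $s\in\mathopen]0,t]$, let $z(s)\coloneqq\Phi^{-1}(F(s))>0$. Then
$z'=-d/\varphi(z)$, and hence
\begin{equation}\label{Eq:psiprime}
 \frac{\mathrm d}{\mathrm ds}\psi(F(s))=d(s)\Bigl(1+\frac1{z(s)^2}\Bigr).
\end{equation}
If $k<n$, then~\eqref{Eq:ZS} gives
\[
 z(s)^2\le2nH(s)=2n\int_s^a\frac{a-y}{y(1-y)}\,\mathrm dy
 \le\frac{n(a-s)^2}{s(1-a)}=\frac{(k-ns)^2}{s(n-k)}.
\]
Thus $s(n-k)/(k-ns)^2\le z(s)^{-2}$, and this is trivial for $k=n$. By
\eqref{Eq:Gprime} and~\eqref{Eq:psiprime}, the function $\psi\circ F-G$ is
therefore nondecreasing on $\mathopen]0,t]$. It tends to zero for
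$s\downarrow0$, since then $z(s)\to\infty$ and $G(s)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:upray}]
Let us write $Q_{k,t}$ for $Q_{k,(t,\ldots,t)}$. Let $k<n$ and
$t\coloneqq h_n(k)$. Under $Q_{k+1,t}$ we have $\P(S=k)>0$, so
Theorem~\ref{Thm:tail} gives
\[
 v_{n,k+1}(t)=\P(S<k+1)>\P(S<k)\ge v_{n,k}(t)=\beta.
\]
Hence $h_n(k+1)>h_n(k)$ by Lemma~\ref{Lem:derivative}.

Let $X$ be negatively related with values in $[0,1]^n$. If $\pqu>h_n(n)$, then
every $\K(x)$ contains $\pqu$. Otherwise let $k\ge1$ be minimal with
$\pqu\le h_n(k)$. Then $n\pqu<k$, and Theorem~\ref{Thm:tail} and
Lemma~\ref{Lem:derivative} yield
\[
 \P\bigl(\K(\lfloor S\rfloor)\ni\pqu\bigr)=\P(S<k)\ge v_{n,k}(\pqu)
 \ge v_{n,k}(h_n(k))=\beta.
\]
Equality holds under $Q_{k,h_n(k)}$, so the effective level of $\K$ is $\beta$.

Next let $\tilde\K$ be an upray with $\tilde\K(k)\not\supseteq\K(k)$ for some
$k$. If $k=0$, then $0\notin\tilde\K(0)$, and the coverage probability for $X=0$
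is zero. If $k\ge1$, then $\tilde\K(k)$ misses some point larger than $h_n(k)$
together with all smaller points, and hence misses some
$t\in\mathopen]h_n(k),\frac kn\mathclose[$. Under $Q_{k,t}$ we then have
\[
 \P\bigl(\tilde\K(S)\ni t\bigr)\le\P(S\ne k)=v_{n,k}(t)<\beta.
\]
So in neither case is $\tilde\K$ a $\beta$-confidence upray.

The two equations in~\eqref{Eq:h} follow from $v_{n,1}(t)=1-nt$ and
$v_{n,n}(t)=1-t^n=F_{n,t}(n-1)$. If $k<n$, $t\coloneqq h_n(k)$, and
$p\coloneqq(t,\ldots,t)$, then $r_p(k)=k-nt+\E(S^\ast_p-k)_+>k-nt$. So
\eqref{Eq:V} gives $\beta=v_{n,k}(t)<F_{n,t}(k-1)$, and thus $t<g_n(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:CP}]
Let $\beta>\frac12$, and let $X$ be negatively related. If $\pqu>g_n(n)$, then
$\pqu$ is always covered. Otherwise let $k\ge1$ be minimal with
$\pqu\le t\coloneqq g_n(k)$. Since $F_{n,t}(k-1)=\beta$, Lemma~\ref{Lem:normal}
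gives $t<\frac kn$ and $G_{n,k}(t)\le\psi(\beta)$. Hence
Theorem~\ref{Thm:tail}, Lemma~\ref{Lem:derivative}, and~\eqref{Eq:v} yield
\[
 \P\bigl(\K_{\mathrm{CP},n,\beta}(\lfloor S\rfloor)\ni\pqu\bigr)=\P(S<k)
 \ge v_{n,k}(\pqu)\ge v_{n,k}(t)\ge\frac{\beta}{\beta+\psi(\beta)}.
\]
The vector $(1-X_j)_j$ is negatively related as well, and
$\lfloor n-S\rfloor=n-\lceil S\rceil$. So the same bound holds for
$\Lambda_{\mathrm{CP},n,\beta}(\lceil S\rceil)$. Applying both bounds with
$\gamma$ in place of $\beta$ and adding the error probabilities, we get the
first inequality in~\eqref{Eq:two}.

For the converse inequalities, fix $\gamma\in\mathopen]\frac12,1\mathclose[$ and
put $z\coloneqq\Phi^{-1}(\gamma)$ and $\sigma_n\coloneqq\frac12\sqrt n$. Let
$k=k_n$ be the smallest integer with $F_{n,1/2}(k-1)\ge\gamma$. For large $n$ we
have $\frac n2<k\le n$, and $\K_{\mathrm{CP},n,\gamma}(x)$ contains $\frac12$
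exactly if $x<k$. The global and the local de Moivre-Laplace theorems give
$(k-\frac n2)/\sigma_n\to z$ and $\sigma_nf_{n,1/2}(k)\to\varphi(z)$, and
\begin{align*}
 F_n&\coloneqq F_{n,1/2}(k-1)\ \to\ \gamma,\\
 G_n&\coloneqq G_{n,k}(\tfrac12)
 =\frac{k}{2\sigma_n^2}\cdot\frac{\sigma_nf_{n,1/2}(k)}{(k-\frac n2)/\sigma_n}
 \ \to\ \psi(\gamma).
\end{align*}
Under the exchangeable law $Q_{k,1/2}$, the upray $\K_{\mathrm{CP},n,\gamma}$
covers $\frac12$ with probability $F_n/(F_n+G_n)$. Taking $\gamma=\beta$ and
letting $n\to\infty$ completes the proof of~\eqref{Eq:one}.

Finally let $\gamma=\frac{1+\beta}2$ and $p=(\frac12,\ldots,\frac12)$, and put
\[
 w(x)\coloneqq w_k(x)+w_k(1-x_1,\ldots,1-x_n)-1\quad\text{for }x\in\{0,1\}^n.
\]
The first summand satisfies~\eqref{Eq:weight} by Lemma~\ref{Lem:extremal}, the
second does so by symmetry, and the constant contributes zero. Moreover, $w$ is
one for $n-k<|x|<k$, equals $k/(2k-n)$ for $|x|\in\{n-k,k\}$, and vanishes
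otherwise. So, by Lemma~\ref{Lem:extremal}, $w$ defines exchangeable negatively
related trials with $\pqu=\frac12$. For these, the two-sided interval
in~\eqref{Eq:two} covers $\frac12$ with probability
\[
 \P(n-k<S<k)=\frac{2F_n-1}{2F_n-1+2G_n}\ \to\ \frac{\beta}{\beta+2\psi(\gamma)}.
 \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} R.~Arratia and P.~Baxendale, Bounded size bias coupling: a Gamma
function bound, and universal Dickman-function behavior,
\emph{Probab. Theory Related Fields} 162 (2015), 411--429.

\bibitem{BS} J.-D.~Bancal and P.~Sekatski, Simple Buehler-optimal confidence
intervals on the average success probability of independent Bernoulli trials,
arXiv:2212.12558.

\bibitem{BHJ} A.~D.~Barbour, L.~Holst, and S.~Janson,
\emph{Poisson Approximation}, Oxford University Press, 1992.

\bibitem{Bentkus} V.~Bentkus, On Hoeffding's inequalities,
\emph{Ann. Probab.} 32 (2004), 1650--1673.

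\bibitem{BBL} J.~Borcea, P.~Br\"and\'en, and T.~M.~Liggett, Negative dependence
and the geometry of polynomials, \emph{J. Amer. Math. Soc.} 22 (2009), 521--567.

\bibitem{Buehler} R.~J.~Buehler, Confidence intervals for the product of two
binomial parameters, \emph{J. Amer. Statist. Assoc.} 52 (1957), 482--493.

\bibitem{CP} C.~J.~Clopper and E.~S.~Pearson, The use of confidence or fiducial
limits illustrated in the case of the binomial,
\emph{Biometrika} 26 (1934), 404--413.

\bibitem{Daly} F.~Daly, Negative dependence and stochastic orderings,
\emph{ESAIM Probab. Stat.} 20 (2016), 45--65; arXiv:1504.06493.

\bibitem{DR} D.~Dubhashi and D.~Ranjan, Balls and bins: a study in negative
dependence, \emph{Random Structures Algorithms} 13 (1998), 99--124.

\bibitem{Hoeffding} W.~Hoeffding, On the distribution of the number of successes
in independent trials, \emph{Ann. Math. Statist.} 27 (1956), 713--721.

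\bibitem{Janson} S.~Janson, Large deviation inequalities for sums of indicator
variables, technical report, Uppsala, 1994; arXiv:1609.00533.

\bibitem{JP} K.~Joag-Dev and F.~Proschan, Negative association of random
variables, with applications, \emph{Ann. Statist.} 11 (1983), 286--295.

\bibitem{Lehmann} E.~L.~Lehmann, Some concepts of dependence,
\emph{Ann. Math. Statist.} 37 (1966), 1137--1153.

\bibitem{MOA} A.~W.~Marshall, I.~Olkin, and B.~C.~Arnold, \emph{Inequalities:
Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.

\bibitem{MT} L.~Mattner and C.~Tasto, Confidence intervals for average success
probabilities, \emph{Probab. Math. Statist.} 35 (2015), 301--312;
arXiv:1403.0229.

\bibitem{Sampford} M.~R.~Sampford, On sampling without replacement with unequal
probabilities of selection, \emph{Biometrika} 54 (1967), 499--513.

\bibitem{Shao} Q.-M.~Shao, A comparison theorem on moment inequalities between
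negatively associated and independent random variables,
\emph{J. Theoret. Probab.} 13 (2000), 343--356.

\bibitem{Viens} F.~G.~Viens, Stein's lemma, Malliavin calculus, and tail bounds,
with application to polymer fluctuation exponent,
\emph{Stochastic Process. Appl.} 119 (2009), 3671--3698; arXiv:0901.0383.

\bibitem{ZS} A.~M.~Zubkov and A.~A.~Serov, A complete proof of universal
inequalities for the distribution function of the binomial law,
\emph{Theory Probab. Appl.} 57 (2013), 539--544; arXiv:1207.3838.

\end{thebibliography}

\end{document}
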